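# UNITARY EXPONENTIALS OF GRID MATRICES AND MATRIX MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a discrete Schrödinger operator with nonnegative potential on a $d$-dimensional grid with $n$ points. Preconditioning makes it possible to compute $\exp(-TH)v$ in nearly linear time. For $\exp(-\mathrm iTH)v$, with $T$ proportional to the side length of the grid, the Lanczos method needs of the order of $n^{1+1/d}$ operations. For every $d\ge2$ we tie this case to matrix multiplication. We show that polylogarithmically many evaluations to accuracy $n^{-50}$, with arbitrarily weak but rough potentials, compute dense and sparse matrix products. Hence any method of this accuracy with an exponent below $1+1/d$ is a fast matrix multiplication algorithm. A nearly linear method would multiply any zero-one matrix of order $z^{1/2+1/(4d)}$ with $z$ nonzeros by $z^{1/(2d)}$ zero-one vectors, at essentially the expected cost of one matrix-vector product. Conversely, we show that fast matrix multiplication lowers the exponent below $1+1/d$ in every dimension $d\ge2$. The first result is a reduction, not an unconditional lower bound. The second holds in exact arithmetic.

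## 1. Introduction

Exponential integrators for Schrödinger and wave equations require the action of a unitary matrix exponential on a vector. Our model problem is

$$y(T)=\exp(-\mathrm iTH)v,\qquad H=-\Delta+V,\qquad T=\tau N. \tag{1.1}$$

Here $\Delta$ is the $(2d+1)$-point Laplacian with unit mesh width and Dirichlet conditions on a cubic grid with $n=N^d$ points. The potential $V$ is diagonal with entries in $[0,1]$, and $\tau>0$ is fixed. With $h\approx1/N$, this is the central difference discretization of $\mathrm ih\,y_t=-h^2\Delta y+Vy$ on the unit cube up to time $\tau$. We assume no smoothness of $V$ or $v$. In real form the matrix $\mathrm iH$ is skew-symmetric.

For parabolic problems, van den Eshof and Hochbruck [21] set out to reduce the cost $n^{1+1/d}$ of the Lanczos method to $\mathcal O(n)$. They combined a shift-and-invert transformation, also studied by Moret and Novati [16], with preconditioned inner solves. Orecchia, Sachdeva and Vishnoi [19] later proved a nearly linear bound for all symmetric diagonally dominant matrices, which include $H$. The paper [21] ends by leaving the skew-symmetric case open. There the Lanczos method takes of the order of $T\|H\|$ steps [12], so that its cost for (1.1) is again $n^{1+1/d}$.

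Faster methods are known for constant coefficients [1], for waves in smooth media [5] and for smooth data [9]. Rational approximation has also been combined with direct solvers [11]. For rough coefficients and data we know of no published method with a smaller exponent when $d\ge2$. Lower bounds on the number of matrix-vector products, such as those in [6], do not explain this, since a preconditioner may inspect the entries of the matrix.

The aim of this paper is to identify the obstacle. Our main result, Theorem 3.1, is that (1.1) contains dense and sparse matrix multiplication. It holds for $d\ge2$, any fixed $\tau\le1/100$, arbitrarily small potentials and accuracy $n^{-50}$. In the parabolic case this accuracy costs only logarithmic factors. Theorem 4.3 is a converse. In exact arithmetic, fast matrix multiplication evaluates any polynomial of degree $\mathcal O(N)$ in $H$ on a vector with an exponent below $1+1/d$. With the bound on matrix multiplication from [18], the exponent in three dimensions is $21/16$ instead of $4/3$.

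Section 2 explains the idea and fixes conventions. The reduction is proved in Section 3, and the algorithm is the subject of Section 4. Section 5 lists what remains open.

## 2. Motivation

We begin with an informal picture. A weak attractive potential along a grid line guides waves along that line. Take $M$ horizontal and $M$ vertical guides. The potential is then a function of $x_1$ plus a function of $x_2$, so the variables separate and no wave changes guide at a crossing. A guide of length $N$ carries almost $N$ distinguishable energies $E$. We store a number $Y_{jE}$ as the amplitude of energy $E$ in horizontal guide $j$.

Now place a small potential well near the crossing of horizontal guide $j$ and vertical guide $l$. It acts as a resonator and transfers a small amplitude, proportional to a response $\sigma_{lj}(E)$, from one guide to the other. Vertical guide $l$ then collects

$$\sum_j\sigma_{lj}(E)\,Y_{jE}. \tag{2.1}$$

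If all wells have the same depth, this is the product of $Y$ with the zero-one matrix that records where the wells are. If they are tuned to different energy bands, each band sees its own sparse matrix. To make this a proof we must control multiple scattering, the transient at $t=0$ and the cross-talk between bands. We must also encode and decode in nearly linear time.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_z$ is the unit vector at the grid point $z$, and $\log$ is the natural logarithm. To evaluate (1.1) *to accuracy* $\epsilon$ means to return any vector within $\epsilon\|v\|$ of $y(T)$. The symbol $\widetilde{\mathcal O}$ hides powers of a logarithm. We write $\mathcal M(a,b)$ for the arithmetic cost of multiplying a complex $a\times a$ matrix by an $a\times b$ matrix, and define $\omega_k$ and $\omega$ by

$$\mathcal M(a,a^k)=a^{\omega_k+o(1)},\qquad \omega=\omega_1 .$$

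It is known that $\omega<2.372$ [2], and the recent preprint [18] proves $\omega\le9/4$.

## 3. Multiplying matrices with the exponential

In this section we fix $d\ge2$, $0<\delta\le1$ and $0<\tau\le1/100$. Constants $c,C>0$ depend only on these numbers, $N$ is sufficiently large, and

$$M=\lfloor N/\log^4N\rfloor .$$

**THEOREM 3.1.** *Let $1\le K\le M$ be an integer. Let $X$ be a square zero-one matrix of order at most $(KM^d)^{1/2}$ with at most $M^d$ nonzeros, given as a list. Let $Y$ be a zero-one matrix with $\lfloor M/K\rfloor$ columns. Then $XY$ can be computed exactly using, in expectation,*

- *$\mathcal O(\log^2N)$ evaluations of (1.1) to accuracy $n^{-50}$, with potentials $0\le V\le\delta$ that do not depend on $Y$, and*
- *$\widetilde{\mathcal O}(n)$ further operations on numbers of $\mathcal O(\log n)$ bits.*

*For $K=1$ the procedure is deterministic.*

The following consequence holds in any machine model that performs word operations on $\mathcal O(\log n)$ bits at polylogarithmic cost.

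**COROLLARY 3.2.** *Suppose that an algorithm evaluates (1.1) to accuracy $n^{-50}$ for all $v$ and all $0\le V\le\delta$ with $\mathcal O(n^\gamma)$ operations, where $\gamma\ge1$.*

*(a) If $d=2$, two zero-one matrices of order $m$ can be multiplied with $\widetilde{\mathcal O}(m^{2\gamma})$ operations.*

*(b) For any $d\ge2$, a zero-one matrix with at most $z$ nonzeros and order at most $z^{1/2+1/(4d)}$ can be multiplied by $z^{1/(2d)}$ zero-one vectors with $\widetilde{\mathcal O}(z^\gamma)$ expected operations.*

*Proof.* For (a) take $K=1$ and the least $N$ with $M\ge m$. For (b) take $K=\lceil z^{1/(2d)}\rceil$ and the least $N$ with $M\ge K^2$. □

Until Section 3.5 we work on a two-dimensional grid, with the origin at a grid point nearest to its centre. Adding a constant to $V$ changes $y(T)$ by a known phase. We may therefore construct potentials with values in $[-\delta_0,0]$, where $\delta_0=\delta/d$.

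Then $\|H-4I\|\le5$. If the supports of $f$ and $f'$ are at distance at least $N/3$, the Taylor series gives, for $0\le t\le T$,

$$|f'^*\exp(-\mathrm itH)f|\le\|f\|\|f'\|\sum_{k\ge N/3}\Big(\frac{5\mathrm et}{k}\Big)^k\le2^{1-N/3}\|f\|\|f'\|. \tag{3.1}$$

### 3.1. Guided waves

On the infinite lattice $\mathbb Z^2$ and for $\operatorname{Re}E<0$, the Green function

$$G_E=\sum_{k\ge0}(4-E)^{-k-1}(\Delta+4I)^ke_0 \tag{3.2}$$

solves $(-\Delta-E)G_E=e_0$. Its value at the origin is

$$\Gamma(E)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{\mathrm ds}{4-2\cos s_1-2\cos s_2-E}.$$

On the negative axis $\Gamma$ and $\Gamma'$ are positive, and $\Gamma(E)\to\infty$ as $E\uparrow0$. We can thus fix $r\in(0,1)$ so close to one that

$$g:=r^{-1}-r\le\delta_0/2,\qquad \Gamma(\mu)\ge1/\delta_0,\qquad\text{where }\mu:=2-r-r^{-1}\in[-g,0).$$

Let $q$ be the least integer with $\rho:=r^q\le N^{-40}$, and put $p=8q$. Then $p=\mathcal O(\log N)$ and $\rho\ge rN^{-40}$. With $\chi$ the indicator function of $p\mathbb Z$, define

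$$(Jf)(x)=2f(x)-f(x-1)-f(x+1)-g\chi(x)f(x),\qquad x\in\mathbb Z .$$

Let $\psi(x)=r^{|x|}$ for $|x|<p/2$ and $\psi(x)=0$ otherwise. The equation $J\psi=\mu\psi$ holds except at the four points next to the cut. Hence

$$\|(J-\mu)\psi\|\le C\rho^4,\qquad 1\le\|\psi\|\le C. \tag{3.3}$$

This is the profile of a wave across its guide. The next lemma gives the profile along the guide.

**LEMMA 3.3.** *There are a disc $\mathbb D$, with real centre $E_0=\mu/2+\mathcal O(1/p)$ and radius $c/p$, and an analytic function $\theta$ on $\mathbb D$ with $|\theta'|\le Cp$, such that the following holds. For real $E\in\mathbb D$ the value $\theta(E)$ is real, and there is a function $\phi_E$ on $\mathbb Z$ with*

$$J\phi_E=(E-\mu)\phi_E,\qquad\phi_E(x+p)=\mathrm e^{\mathrm i\theta(E)}\phi_E(x),\qquad\phi_E(q)=1,\qquad|\phi_E|\le C .$$

*Proof.* In a fixed neighbourhood of $\mu/2$ the function $\xi(E)=\arccos(1-(E-\mu)/2)$ is analytic, $\sin\xi$ is bounded away from zero, and $\xi'>0$ on the real axis. Put

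$$D(E)=\cos p\xi-\frac{g\sin p\xi}{2\sin\xi}.$$

At consecutive points with $p\xi\in\pi\mathbb Z$ this function alternates between $1$ and $-1$. It therefore has a real zero $E_0=\mu/2+\mathcal O(1/p)$. At this zero $|\cos p\xi|\le C|\sin p\xi|$, so that $|\sin p\xi|\ge c$.

For $|E-E_0|\le1/p$ the imaginary part of $p\xi$ is bounded, and the derivatives of $D$ and $\sin p\xi$ are $\mathcal O(p)$. On a disc $\mathbb D$ of radius $c/p$ about $E_0$ we thus have $|D|\le1/2$ and $|\sin p\xi|\ge c$, with a smaller $c$. We set $\theta=\arccos D$.

For real $E\in\mathbb D$ define

$$\phi(mp+s)=\mathrm e^{\mathrm i\theta m}\,\frac{\sin((p-s)\xi)+\mathrm e^{\mathrm i\theta}\sin(s\xi)}{\sin p\xi},\qquad m\in\mathbb Z,\quad0\le s\le p .$$

The eigenvalue equation clearly holds off $p\mathbb Z$. On $p\mathbb Z$ it reduces to $\phi(1)+\phi(-1)=2\cos\xi-g$, which is equivalent to $\cos\theta=D$. Moreover $|\phi|\le C$.

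Since the recurrence is real, $\operatorname{Im}\big(\overline{\phi(x)}\phi(x+1)\big)$ does not depend on $x$. At $x=0$ it equals $\sin\theta\sin\xi/\sin p\xi$, which has modulus at least $c$. Hence $|\phi|$ is also bounded below, and $\phi_E=\phi/\phi(q)$ has the stated properties. □

The disc $\mathbb D$ shrinks to the point $\mu/2$ as $N\to\infty$. Consequently

$$\Gamma(E)-\Gamma(E')=(1+o(1))\,\Gamma'(\mu/2)\,(E-E')\qquad\text{uniformly for }E,E'\in\mathbb D. \tag{3.4}$$

### 3.2. Resonators

For $1\le l,j\le M$ we place a well of depth $a_{lj}\in[0,\delta_0]$ at $z_{lj}=(lp+q,\,jp+q)$. That is, we take

$$H=-\Delta-g\chi(x_1)-g\chi(x_2)-\sum_{l,j}a_{lj}\,e_{z_{lj}}e_{z_{lj}}^* . \tag{3.5}$$

The wells lie off the guides, so the potential has values in $[-\delta_0,0]$. They also lie within distance $\mathcal O(Mp)=o(N)$ of the origin.

For real $E\in\mathbb D$ we define horizontal and vertical waves on the grid by

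$$u_j^E(x)=\mathrm e^{\mathrm i\theta(E)j}\phi_E(x_1)\psi(x_2-jp),\qquad w_l^E(x)=\mathrm e^{\mathrm i\theta(E)l}\psi(x_1-lp)\phi_E(x_2).$$

The phases are chosen so that

$$u_j^E(z_{lj})=w_l^E(z_{lj})=\rho\,\mathrm e^{\mathrm i\theta(E)(l+j)}. \tag{3.6}$$

The wave $u_j^E$ vanishes at $z_{lj'}$ for $j'\ne j$, and $w_l^E$ vanishes at $z_{l'j}$ for $l'\ne l$.

Let $\widehat G_E$ equal $G_E$ for $|x|_\infty<q$ and zero elsewhere. We define the response of a well and the field scattered by row $j$ as

$$\sigma(a,E)=\frac a{1-a\Gamma(E)},\qquad F_j(E)=\sum_{l=1}^M\mathrm e^{\mathrm i\theta(E)(l+j)}\sigma(a_{lj},E)\,\widehat G_E(\cdot-z_{lj}).$$

**LEMMA 3.4.** *We have $\|\widehat G_E\|\le C$ on $\mathbb D$. If $E\in\mathbb D$ is real and $|\sigma(a_{lj},E)|\le N$ for all $l,j$, then*

$$(H-E)\big(u_j^E+\rho F_j(E)\big)=f_1+f_1',\qquad\|f_1\|\le\rho N^{-17}, \tag{3.7}$$

$$(H-E)w_l^E=-\rho\sum_ja_{lj}\mathrm e^{\mathrm i\theta(E)(l+j)}e_{z_{lj}}+f_2+f_2',\qquad\|f_2\|\le CN\rho^4. \tag{3.8}$$

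*Here $f_1'$ is supported on the left and right sides of the grid, $f_2'$ on the top and bottom sides, and both have norm at most $C$.*

*Proof.* Without the wells, $H$ is the restriction of $J\otimes I+I\otimes J$ to the grid. Thus (3.8) follows from (3.3), Lemma 3.3 and (3.6). The term $f_2'$ comes from restricting $\phi_E$ to a finite interval. The same formula holds for $u_j^E$ with the two coordinates exchanged.

To bound $G_E$, put $E^\circ=2-r^{1/2}-r^{-1/2}$. Then $\mu=(r^{1/4}+r^{-1/4})^2E^\circ\le4E^\circ$, so that $\operatorname{Re}E\le E^\circ$ on $\mathbb D$. The matrix $\Delta+4I$ has nonnegative entries, and (3.2) gives $|G_E|\le G_{E^\circ}$ pointwise. The sum of $G_{E^\circ}$ over $x_2$ is the one-dimensional Green function $r^{|x_1|/2}/(r^{-1/2}-r^{1/2})$. By symmetry,

$$|G_E(x)|\le Cr^{|x|_\infty/2},\qquad E\in\mathbb D .$$

Hence $\|\widehat G_E\|\le C$ and $\|G_E-\widehat G_E\|\le CqN^{-20}$.

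The support of $\widehat G_E(\cdot-z_{lj})$ meets no guide and no other well. Therefore

$$(H-E)\widehat G_E(\cdot-z_{lj})=(1-a_{lj}\Gamma(E))\,e_{z_{lj}}+\mathcal O(qN^{-20}).$$

By the definition of $\sigma$, the multiples of $e_{z_{lj}}$ in $\rho(H-E)F_j(E)$ cancel those in $(H-E)u_j^E$. Apart from the boundary term, what remains has norm at most $C\rho MNqN^{-20}+CN\rho^4\le\rho N^{-17}$. □

### 3.3. What the exponential computes

We use energies from a grid of spacing $\eta=2\pi/T$, because the corresponding oscillations are exactly orthogonal on $[0,T]$. Put

$$\lambda=\eta\lceil\log^2N\rceil,\qquad R=\lceil\log N\rceil,\qquad c_m=(-1)^m\binom Rm .$$

We call a set $\mathcal E$ of energies and depths $a_{lj}$ *admissible* if:

- $\mathcal E$ consists of at most $M$ points of $E_0+\lambda\mathbb Z$;
- each nonzero depth is $a_{lj}=1/\Gamma(\nu_{lj})$, where $\nu_{lj}$ is real and at distance at least $\lambda$ from $\mathcal E$;
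- all points of $\mathcal E$ and all $\nu_{lj}$ lie within $21M\lambda$ of $E_0$.

Since $M\lambda=\mathcal O(\log^{-2}N)=o(1/p)$, these points lie well inside $\mathbb D$. Also $a_{lj}\le1/\Gamma(\mu)\le\delta_0$.

**LEMMA 3.5.** *For admissible data and numbers $Y_{jE}\in\{0,1\}$ let*

$$v=\sum_{j=1}^M\sum_{E\in\mathcal E}Y_{jE}\sum_{m=0}^Rc_m\,u_j^{E+m\eta},\qquad y(t)=\exp(-\mathrm itH)v. \tag{3.9}$$

*Then $\|v\|\le N^4$, and for all $1\le l\le M$ and $E\in\mathcal E$,*

$$\frac{(w_l^E)^*\big(\mathrm e^{\mathrm iET}y(T)-v\big)}{\mathrm i\rho^2T}=\sum_{j=1}^M\sigma(a_{lj},E)\,Y_{jE}+\mathcal O(N^{-11}). \tag{3.10}$$

*Proof.* The moduli of the coefficients in (3.9) sum to at most $M^22^R\le N^3$, and $\|u_j^E\|\le C\sqrt N$. This bounds $\|v\|$. We compare $y(t)$ with

$$\widetilde y(t)=\sum_{j,E,m}Y_{jE}\,c_m\,\mathrm e^{-\mathrm i(E+m\eta)t}\big(u_j^{E+m\eta}+\rho F_j(E+m\eta)\big).$$

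We first show that the weights $c_m$ remove the scattered field at $t=0$. Let $E\in\mathcal E$, and let $E'$ be complex with $|E'-E|\le\lambda/2$. For a nonzero depth, (3.4) gives

$$|\sigma(a_{lj},E')|=|\Gamma(\nu_{lj})-\Gamma(E')|^{-1}\le C/\lambda\le N .$$

Furthermore $(l+j)|\operatorname{Im}\theta(E')|\le CMp\lambda\le1$. So $F_j$ is analytic on this disc, with norm at most $N^2$. Since $R\eta\le\lambda/4$, Cauchy's estimate yields

$$\Big\|\sum_mc_mF_j(E+m\eta)\Big\|\le\eta^R\max_{[E,E+R\eta]}\|F_j^{(R)}\|\le N^2\Big(\frac{4R\eta}\lambda\Big)^R\le N^2\Big(\frac5{\log N}\Big)^{\log N}.$$

This decays faster than every power of $N$. In particular $\|\widetilde y(0)-v\|\le\rho N^{-13}$.

By (3.7), the defect $\mathrm i\widetilde y'-H\widetilde y$ is the sum of two terms. One has norm at most $\rho N^{-14}$. The other has norm at most $CN^3$ and is supported on the boundary. We use variation of constants, with unitarity for the first term and (3.1) for the second, and find

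$$|y(t)(z_{lj})-\widetilde y(t)(z_{lj})|\le\rho N^{-12},\qquad0\le t\le T .$$

By (3.6) and the identity $a(1+\sigma\Gamma)=\sigma$, we have

$$a_{lj}\big(u_j^{E'}+\rho F_j(E')\big)(z_{lj})=\rho\,\mathrm e^{\mathrm i\theta(E')(l+j)}\sigma(a_{lj},E')$$

for every energy $E'$ occurring in $\widetilde y$. The other rows contribute nothing at $z_{lj}$. The energies $E+m\eta$ are distinct points of $E_0+\eta\mathbb Z$, so orthogonality on $[0,T]$ gives, for $E\in\mathcal E$,

$$\frac{a_{lj}}T\int_0^T\mathrm e^{\mathrm iEt}y(t)(z_{lj})\,\mathrm dt=\rho\,\mathrm e^{\mathrm i\theta(E)(l+j)}\sigma(a_{lj},E)Y_{jE}+\mathcal O(\rho N^{-12}). \tag{3.11}$$

Finally, we integrate the identity

$$\frac{\mathrm d}{\mathrm dt}\Big(\mathrm e^{\mathrm iEt}(w_l^E)^*y(t)\Big)=-\mathrm i\,\mathrm e^{\mathrm iEt}\big((H-E)w_l^E\big)^*y(t)$$

over $[0,T]$ and insert (3.8). The term $f_2$ contributes at most $CTN^5\rho^4$. The term $f_2'$ contributes at most $CTN^42^{-N/3}$ by (3.1), because $v$ is supported in a strip $|x_2|=o(N)$. Both are smaller than $\rho^2TN^{-11}$. Applying (3.11) to the sum over $j$ proves (3.10). □

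We now count the cost of using this lemma. As $\|w_l^E\|\le C\sqrt N$, an error of norm $N^{-95}$ in $y(T)$ changes the left side of (3.10) by at most $N^{-15}$.

To form $v$, we need for each $j$ and each residue of $x_1$ modulo $p$ a family of sums

$$\sum_k\alpha_k\mathrm e^{\mathrm i\theta_km},\qquad |m|\le N,$$

with at most $N$ real nodes $\theta_k$. The inner products in (3.10) require the transposed sums. Both are nonuniform Fourier transforms, which we evaluate as in [3]. Let $N'$ be a power of two between $4N$ and $8N$, and write $\theta_k$ as the nearest multiple of $2\pi/N'$ plus a remainder $\epsilon_k$. Then $|\epsilon_km|\le1$. So $\mathcal O(\log N)$ Taylor terms of $\mathrm e^{\mathrm i\epsilon_km}$ reduce the error below any fixed power of $1/N$, and each term costs one FFT. Encoding and decoding therefore take $\widetilde{\mathcal O}(N^2)$ operations.

Numbers of $\mathcal O(\log N)$ bits suffice. The scalars are obtained at polylogarithmic cost each from elementary functions, from bisection for $E_0$, and from (3.2) for $\Gamma$. Every step amplifies errors by at most a fixed power of $N$. In particular, rounding $V$ to $V'$ changes the exponential by at most $T\|V-V'\|$.

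### 3.4. Separating the energy bands

The response of a well decays only like the reciprocal of the distance from its resonance. A difference of high order in the reciprocal depth makes it decay fast enough.

**LEMMA 3.6.** *Let $X_1,\dots,X_K\in\{0,1\}^{M\times M}$ have pairwise disjoint supports, and let $Y_1,\dots,Y_K\in\{0,1\}^{M\times b}$ with $b=\lfloor M/K\rfloor\ge1$. With $\widetilde{\mathcal O}(N^2)$ operations one can form $R+1$ matrices (3.5), independent of the $Y_\kappa$, and a vector $v$ with $\|v\|\le N^4$, such that the following holds. Given the $R+1$ vectors $\exp(-\mathrm iTH)v$ with errors at most $N^{-95}$, all products $X_\kappa Y_\kappa$ can be found exactly with $\widetilde{\mathcal O}(N^2)$ operations.*

*Proof.* Put $\beta=b\lambda$ and $E_\kappa=E_0+20\kappa\beta$. Band $\kappa$ consists of the energies $E=E_\kappa+k\lambda$ with $1\le k\le b$. For such an energy we set $Y_{jE}=(Y_\kappa)_{jk}$. Let $\mathcal E$ be the union of the bands, and let

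$$\ell_\kappa=\Gamma(E_\kappa-\beta)-\Gamma(E_\kappa-2\beta),\qquad\frac1{a_\kappa^{(m)}}=\Gamma(E_\kappa-\beta)-\frac mR\,\ell_\kappa,\qquad0\le m\le R .$$

In the $m$th matrix we take $a_{lj}=a_\kappa^{(m)}$ if $(X_\kappa)_{lj}=1$, and $a_{lj}=0$ if there is no such $\kappa$. The corresponding $\nu_{lj}$ lies in $[E_\kappa-2\beta,E_\kappa-\beta]$, so the data are admissible.

Write $s_\kappa(E)=(\Gamma(E)-\Gamma(E_\kappa-\beta))/\ell_\kappa$. Partial fractions give

$$\Phi_\kappa(E):=\sum_{m=0}^Rc_m\,\sigma(a_\kappa^{(m)},E)=-\frac1{\ell_\kappa}\sum_{m=0}^R\frac{c_m}{s_\kappa(E)+m/R}=-\frac{R!\,R^{-R}}{\ell_\kappa\prod_{m=0}^R(s_\kappa(E)+m/R)} .$$

By (3.4) we have $\ell_\kappa\le1$, $\ell_\kappa/\ell_{\kappa'}\le2$ and $s_\kappa(E)=(1+o(1))(E-E_\kappa+\beta)/\beta$. Each factor of the product therefore lies in $(0,4]$ on band $\kappa$, and has modulus at least $16$ on all other bands. For $E$ in band $\kappa$ and $\kappa'\ne\kappa$ it follows that

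$$|\Phi_\kappa(E)|\ge\mathrm e^{-R}4^{-R-1},\qquad|\Phi_{\kappa'}(E)/\Phi_\kappa(E)|\le4^{-R}.$$

For $E=E_\kappa+k\lambda$ we combine the $R+1$ values of (3.10) with the weights $c_m$ and divide by $\Phi_\kappa(E)$. The result differs from the integer $(X_\kappa Y_\kappa)_{lk}$ by at most

$$M4^{-R}+C(8\mathrm e)^RN^{-11}=o(1).$$

Rounding gives the exact value. □

### 3.5. Proof of Theorem 3.1

We first show that one problem in dimension $d$ contains $M^{d-2}$ independent problems in dimension two. Index these by $k\in\{1,\dots,M\}^{d-2}$, with matrices $H_k$, potentials $V_k$ and vectors $\|v_k\|\le N^4$. Define $\chi'$ and $\psi'$ like $\chi$ and $\psi$, but with period $dp$. Let $\Psi_k(x_3,\dots,x_d)$ be the normalized tensor product of $d-2$ copies of $\psi'$, centred at $dpk$. These functions have disjoint supports. Set

$$V(x)=V_k(x_1,x_2)-g\sum_{a=3}^d\chi'(x_a)$$

when $(x_3,\dots,x_d)$ lies in the support of $\Psi_k$, and omit the first term elsewhere. Then $-\delta\le V\le0$. As in (3.3),

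$$H(f\otimes\Psi_k)=\big((H_k+(d-2)\mu)f\big)\otimes\Psi_k+\mathcal O(\rho^{4d}\|f\|).$$

For $v=\sum_kv_k\otimes\Psi_k$, variation of constants gives

$$\exp(-\mathrm iTH)v=\mathrm e^{-\mathrm iT(d-2)\mu}\sum_k\big(\exp(-\mathrm iTH_k)v_k\big)\otimes\Psi_k+\mathcal O(N^{d+3}\rho^{4d}).$$

Moreover $n^{-50}\|v\|\le N^{-50d+4+(d-2)/2}\le N^{-96}$. Projecting onto the $\Psi_k$ thus yields every $\exp(-\mathrm iTH_k)v_k$ to within $N^{-95}$, at cost $\mathcal O(n)$. Hence $R+1$ evaluations of (1.1) solve $M^{d-2}$ instances of Lemma 3.6. For $d=2$ this step is trivial.

It remains to bring $X$ into the form of that lemma. We cut $X$ into at most $4KM^{d-2}$ blocks of order $M$. We split each block into as few pieces as possible with at most $\lceil M^2/(4K)\rceil\le M^2/(2K)$ nonzeros each. There are at most $8KM^{d-2}$ pieces, which we arrange in at most $8M^{d-2}$ groups of at most $K$. Each piece has to be multiplied by an $M\times\lfloor M/K\rfloor$ block of $Y$.

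Shift the rows and the columns of each piece cyclically by independent uniform amounts. This only permutes the rows of its block of $Y$ and of its product. A given nonzero then shares its position with another piece of its group with probability at most $1/2$. The nonzeros without such a collision form at most $8M^{d-2}$ instances of Lemma 3.6. Solving them and adding the results into $XY$ takes $8(R+1)$ evaluations and $\widetilde{\mathcal O}(n)$ operations.

We repeat this with the remaining nonzeros. Each survives $i$ rounds with probability at most $2^{-i}$, so the expected number of rounds is $\mathcal O(\log N)$. For $K=1$ there are no collisions and no shifts are needed. □

### 3.6. Discussion

For $K=1$ the product in Theorem 3.1 is dense, and the classical algorithm needs about $M^{d+1}=n^{1+1/d-o(1)}$ operations for it. The reduction itself uses no fast algorithm other than the FFT. A method for (1.1) with this accuracy and a smaller exponent, whether based on multigrid, low rank compression or any other device, is therefore a subcubic matrix multiplication algorithm. A set-up phase of polynomial cost does not change this. The potentials do not depend on $Y$, so the set-up is amortized when a product of sufficiently large polynomial order is cut into blocks.

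Corollary 3.2(b) is an obstacle even if $\omega=2$. Multiplying entry by entry takes $z^{1+1/(2d)}$ operations. Treating the matrix as dense takes at least as many, since that is the number of its entries. We know of no algorithm whose cost is close to $z$.

The crossing data streams are those of the systolic arrays of Kung and Leiserson [13]. It is well known in optics that wave networks realize matrices [20] and that resonators transfer selected frequencies between guides [8]. Reductions have been used before to explain the cost of structured linear systems [14] and of spectral sums [17]. The matrices in those reductions have general sparsity patterns, whereas ours are small diagonal perturbations of the grid Laplacian.

## 4. Preconditioning by marching

We now show that fast matrix multiplication is sufficient to lower the exponent. In this section $H$ is any complex matrix on the grid $\{1,\dots,N\}^d$ that couples only nearest neighbours. Grouping the unknowns into layers by their first coordinate $x$, we write

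$$(Hu)_x=C_xu_{x-1}+D_xu_x+B_xu_{x+1},\qquad u_0=u_{N+1}=0 .$$

The matrices $B_x$ and $C_x$ are diagonal. We assume that $B_1,\dots,B_{N-1}$ are invertible and put $B_N=I$. This covers (1.1) and central difference discretizations of $-\nabla\cdot a\nabla+V$ with any positive scalar coefficient $a$.

Time stepping applies each coefficient of $H$ to one number at a time. If we march in the direction $x$ instead, each coefficient acts on a whole time series, and many products can be formed together. The price is a linear system on the first layer, for which we construct a preconditioner.

### 4.1. Reduction to one layer

The formal power series $u=\sum_k\zeta^kH^kv$ satisfies $u-\zeta Hu=v$. For $U_x=\zeta^{x-1}u_x$ this reads

$$U_{x+1}=B_x^{-1}\big((I-\zeta D_x)U_x-\zeta^2C_xU_{x-1}-\zeta^{x-1}v_x\big),\qquad U_0=0 . \tag{4.1}$$

By linearity $U_x=P_xU_1-b_x$. The matrix polynomials $P_x$ do not depend on $v$, and induction shows that $b_x$ has degree at most $x-2$. We write $P=P_{N+1}$ and $b=b_{N+1}$. The matrix $P(0)=B_N^{-1}\cdots B_1^{-1}$ is diagonal and invertible.

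**LEMMA 4.1.** *The series $u_1$ is the unique solution of $Pu_1=b$. If $y=\sum_j\pi_jH^jv$ is a finite sum and*

$$f=\sum_{k<N}\zeta^k\sum_j\pi_j\,(H^{j+k}v)_1, \tag{4.2}$$

*then $y_x$ is the coefficient of $\zeta^{x-1}$ in $P_xf$, for $1\le x\le N$.*

*Proof.* The first statement expresses $U_{N+1}=0$. For the second, use (4.1) with $y$ in place of $v$. Then $U_1\equiv f$ modulo $\zeta^N$, and $y_x$ is the coefficient of $\zeta^{x-1}$ in $U_x$. The polynomial $b_x$ does not contribute to this coefficient. □

### 4.2. The cost of a sweep

Let $d'=d-1$, and write $\lesssim$ for inequality up to a factor $N^{o(1)}$. Let $\mathcal R$ be the set of matrix power series on one layer whose $k$th coefficient couples only points at distance at most $k$ in the maximum norm. This is a ring, and it is closed under truncation. It contains $P$ and, by the Neumann series, $P^{-1}$.

**LEMMA 4.2.** *Let $1\le k\le N$. Two elements of $\mathcal R$ of degree $\mathcal O(k)$ can be multiplied with $\lesssim N^{d'}k^{1+d'(\omega-1)}$ operations. One such element can be applied to a vector polynomial of degree less than $\ell$ with $\lesssim(N/k)^{d'}k\,\mathcal M(k^{d'},\lceil\ell/k\rceil)$ operations.*

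*Proof.* Partition the layer into cubes of side at most $k$. The matrices then have $\mathcal O((N/k)^{d'})$ block rows, each with $\mathcal O(1)$ nonzero blocks of order at most $k^{d'}$. For a product we evaluate at $\mathcal O(k)$ roots of unity by the FFT, multiply blockwise and interpolate.

For the application we cut the vector polynomial into $\lceil\ell/k\rceil$ pieces of $k$ coefficients and proceed in the same way. At each root of unity a block acts on all pieces at once. The cost of the FFTs is covered because $\mathcal M(a,b)\ge\max(a^2,ab)$. □

We also use the theorem of Lotti and Romani [15] that $\omega_k-k\to1$ as $k\to\infty$.

**THEOREM 4.3.** *For every $d\ge2$ there is a number $\gamma_d<1+1/d$ with the following property. Let $H$ be a nearest-neighbour matrix on the grid with $B_1,\dots,B_{N-1}$ invertible, and let $\pi$ be a polynomial of degree $\mathcal O(N)$, given by its coefficients. Then $\pi(H)v$ can be computed with $n^{\gamma_d+o(1)}$ exact arithmetic operations, including all set-up. One can take*

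$$\gamma_2=\frac{2\omega}{\omega+1},\qquad\gamma_3=\frac{6\omega-3}{4\omega-1}.$$

*Proof.* We use integers $s\le L\le N$, with $s$ dividing $L$, which are chosen at the end.

*Set-up.* The homogeneous part of (4.1) maps $(U_{x-1},U_x)$ to $(U_x,U_{x+1})$ by a $2\times2$ matrix over $\mathcal R$ of degree at most two. The transfer matrix across a slab of $k$ layers therefore has degree at most $2k$. Cut the grid into slabs of $k$ layers, the last possibly thinner. By Lemma 4.2, balanced product trees give all their transfer matrices with $\lesssim nk^{d'(\omega-1)}$ operations. We do this for $k=s$ and for $k=L$.

Multiplying the matrices for $k=L$ modulo $\zeta^L$ gives $P$ modulo $\zeta^L$. Starting from $P(0)^{-1}$, we then obtain the preconditioner

$$Q=P^{-1}\bmod\zeta^L$$

by $\mathcal O(\log L)$ Newton steps $Q\leftarrow Q(2I-PQ)$. The set-up costs $\lesssim nL^{d'(\omega-1)}$ in total.

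*Sweeps.* A sweep applies the transfer matrices of the slabs of thickness $s$ in turn, modulo $\zeta^\ell$. It computes the action of $P$ and the pairs $(U_{x-1},U_x)$ at all slab interfaces. For $\ell\ge L$, Lemma 4.2 bounds its cost by

$$\lesssim n\ell\vartheta,\qquad\vartheta:=\frac{\mathcal M(s^{d'},L/s)}{s^{d'}L}.$$

*The right-hand side.* The terms $v_x$ within one slab contribute to the pair at its end a power of $\zeta$ times a polynomial of degree $\mathcal O(s)$. We compute these contributions directly from (4.1), with $\mathcal O(ns)$ operations in all. Adding them during one sweep gives $b$.

*The system on the first layer.* We need $u_1$ modulo $\zeta^{N+\deg\pi}$. Modulo $\zeta^L$, a system $Pf=b'$ is solved by applying $Q$, at cost $\lesssim N^{d'}L^d$. To solve it modulo $\zeta^{2\ell}$, we first find the solution $f_0$ modulo $\zeta^\ell$. One sweep gives the residual $(b'-Pf_0)/\zeta^\ell$ modulo $\zeta^\ell$. A second solve with this right-hand side gives $f_1$, and $f=f_0+\zeta^\ell f_1$.

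This recursion has $\mathcal O(\log N)$ levels, and the sweeps on each level cost $\lesssim nN\vartheta$. Its $\mathcal O(N/L)$ leaves cost $\lesssim nL^{d'}$ together.

*Recovery.* We form (4.2) by $N^{d'}$ scalar convolutions, with $\lesssim n$ operations. One sweep gives $(P_{x-1}f,P_xf)$ modulo $\zeta^N$ at the first layer $x$ of every slab. The coefficients required by Lemma 4.1 within that slab depend only on the coefficients of this pair with indices between $x-2s-1$ and $x+s$. Running the homogeneous recurrence on these coefficients gives $\pi(H)v$ with $\mathcal O(ns)$ operations in all.

*Choice of parameters.* The total cost is $\lesssim n(L^{d'(\omega-1)}+N\vartheta)$. By [15] we can fix an integer $k\ge1$ with

$$\alpha:=1-d'(\omega_k-k-1)>0 .$$

Put $\beta=d'(1+d'k)(\omega-1)$, $s=\lfloor N^{1/(\alpha+\beta)}\rfloor$ and $L=s^{1+d'k}\le N$. Then $\vartheta\lesssim s^{-\alpha}$ and $L^{d'(\omega-1)}=s^\beta$. The theorem follows with

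$$\gamma_d=1+\frac1d\cdot\frac\beta{\alpha+\beta}.$$

For $d=2$ and $d=3$ we may take $k=1$, since $\omega<5/2$. This gives the stated values. □

### 4.3. Discussion

If $\|H\|=\mathcal O(1)$ and $T=\mathcal O(N)$, Taylor polynomials of degree $\mathcal O(N)$ approximate $\exp(-\mathrm iTH)$ and $\cos(T\sqrt H)$ to within $2^{-N}$. Theorem 4.3 therefore applies to (1.1), and also to the wave equation with arbitrary bounded positive coefficients. Table 4.1 compares the exponents.

| $d$ | Lanczos method | Theorem 4.3, $\omega<2.372$ | Theorem 4.3, $\omega\le9/4$ | $1+1/(2d)$ |
|---|---|---|---|---|
| 2 | $3/2$ | $1.407$ | $18/13$ | $5/4$ |
| 3 | $4/3$ | $1.324$ | $21/16$ | $7/6$ |

TABLE 4.1. *Exponents of $n$ for problem (1.1). Below the value in the last column, Corollary 3.2(b) would beat both the sparse and the dense way of forming the product.*

The ingredients of the algorithm are classical. Marching was developed for elliptic problems, see [4]. Product trees of transfer matrices underlie fast polynomial transforms in one dimension [7]. The recursion in time is that of fast convolution solvers [10]. What makes them useful here is that the size of $Q$ does not grow with the number of layers, while $Q$ supplies enough time levels at once for fast matrix multiplication to pay off.

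Marching can amplify rounding errors exponentially. Theorem 4.3 is a statement about arithmetic complexity, and we claim neither numerical stability nor practical efficiency for it.

## 5. Summary and outlook

We have studied the skew-symmetric case left open in [21] on a family of matrices for which the parabolic problem has nearly linear cost. In every dimension $d\ge2$, the exponent $1+1/d$ of the Lanczos method can be lowered in exact arithmetic by fast matrix multiplication. Conversely, every method that lowers it for all weak rough potentials at accuracy $n^{-50}$ performs fast matrix multiplication. A nearly linear method would moreover form polynomially many products with an arbitrary sparse zero-one matrix, in the range of Corollary 3.2(b), at essentially the price of one.

We have not proved an unconditional superlinear lower bound, and a gap remains between the last two columns of Table 4.1. The reduction uses high accuracy and potentials that vary from one grid point to the next. It says nothing about a fixed tolerance or about smooth media. Finally, we do not know whether the exponent $4/3$ in three dimensions can be lowered when the working precision is limited to $\mathcal O(\log n)$ bits.
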